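# Bregman-GTV for Piecewise Affine Signals in One Dimension - Termination, Rates and Halos

Claude

*Autonomous unpublished manuscript*

**Abstract** Bregman iteration with the second-order generalized total variation (GTV) restores eigenfunctions of the regularizer exactly. We ask what it does to other piecewise affine signals. We work on an interval, with a weight $\beta$ such that each change of slope lies farther than $\beta$ from the boundary and farther than $2\beta$ from changes of the opposite sign.

For exact data there are three cases. If all pieces have the same slope, the signal is recovered in finitely many steps. If the slope changes only at points of continuity, the error decays geometrically, but the iteration need not terminate. If a jump and a change of slope coincide, the $L^2$-error after $k$ steps is asymptotic to an explicit multiple of $k^{-3/4}$. In this last case we compute the error profile. It is universal and contains a halo, which ends in a spurious edge of reversed contrast. The halo persists under sufficiently small noise, and it is absent from the leading-order error of the variational model.

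**Keywords** Generalized Total Variation, Bregman Iteration, Inverse Scale Space, Exact Recovery, Self-Similar Solutions

## 1 Introduction

The infimal convolution model ICTV (cf. [CL97]) and the generalized total variation GTV (cf. [BKP10]) are designed for images with both edges and ramps. On a bounded interval $\Omega$ they coincide (cf. [BBBM13]) and are given by

$$J(u)=\sup\Big\{\int_\Omega uq''\,dx \;\Big|\; q\in C_0^\infty(\Omega),\ \|q\|_\infty\le\beta,\ \|q'\|_\infty\le1\Big\}. \tag{1.1}$$

Denoising with $J$ reduces contrast and tilts flat regions. Benning, Brune, Burger and Müller [BBBM13] proposed to correct these errors by the Bregman iteration of [OBG⁺05]. For data $g\in L^2(\Omega)$, a parameter $\alpha>0$ and $p_0=0$, it reads

$$u_k=\arg\min_u\Big\{\tfrac12\|u-g\|^2+\alpha\big(J(u)-\langle p_{k-1},u\rangle\big)\Big\},\qquad p_k=p_{k-1}+\tfrac1\alpha(g-u_k), \tag{1.2}$$

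with the norm and scalar product of $L^2(\Omega)$. Their analysis gives exact recovery of eigenfunctions, such as a centred block, a centred hat and their sum, and of a single centred step. They also exhibit a signal with three affine pieces for which their construction of a subgradient fails. This raises the question studied here: *what does (1.2) do to a piecewise affine signal that is not an eigenfunction?*

Exact recovery by the associated inverse scale space flow (cf. [BGOX06]) is known for eigenfunctions (cf. [BB13]) and for orthogonal sums of them that satisfy a compatibility condition (cf. [SBS18]). Finite termination is known for polyhedral problems in finite dimensions (cf. [YOGD08]), but this gives no information that is independent of the grid. Convergence rates have been derived under source conditions (cf. [BRH07, SH19]). The basic one, $\partial J(f)\neq\emptyset$ for exact data $f$, yields an error $O(1/k)$. For the variational problem, i.e. the first step of (1.2), explicit solutions are computed in [PB15, PS15]. To our knowledge, the long-time behaviour of (1.2) for piecewise affine signals has not been determined.

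We shall see that it depends only on the types of breakpoints present, provided the separation condition (S) of Section 2 holds. Let $g=f$ be piecewise affine, with slope changes $a_j$.

- If the slope never changes, then $u_k=f$ for large $k$. This holds for all $\alpha,\beta>0$ (Theorem 1).
- If the slope changes only at points of continuity, then $\|u_k-f\|\le C\theta^k$ with $\theta<1$ (Theorem 2). Termination can fail. For $\beta$ below an explicit bound, any sufficiently small shift of the apex of the centred hat destroys it (Proposition 1).
- If the slope changes at some jump, then (Theorem 3)
$$\|u_k-f\|\sim c_*\Big(\sum|a_j|^{1/2}\Big)^{1/2}\Big(\frac\alpha k\Big)^{3/4},\qquad c_*\approx0.431,$$
where the sum runs over these jumps. The constant does not depend on $\beta$ or on the heights of the jumps.

The third case is the generic one for discontinuous signals, and it covers the three-piece example of [BBBM13]. Here the iteration improves on the variational solution with parameter $\alpha/k$ only by a constant factor. It also produces an artifact of its own, a halo on one side of the edge.

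Section 2 collects the optimality conditions and three estimates for the iteration. Section 3 treats the first two cases. In Section 4 we construct a self-similar solution near an edge and prove that the iterates approach it.

## 2 The Iteration and its Dual Variables

We first recall the structure of $\partial J$ and the interpretation of (1.2) as a projection method. Afterwards we introduce the class of signals.

### 2.1 Subdifferentials and Basic Estimates

Let
$$\mathcal K=\{q\in H_0^2(\Omega)\mid \|q\|_\infty\le\beta,\ \|q'\|_\infty\le1\},\qquad K=\{q''\mid q\in\mathcal K\}.$$
Then $J$ is the support function of the closed convex set $K\subset L^2(\Omega)$. Thus $p\in\partial J(u)$ if and only if $p$ maximizes $\langle u,\cdot\rangle$ over $K$.

We use the following result (cf. [IW22, Theorem 3], [PB15, Proposition 3.5]). If $q\in\mathcal K$ and $q''\in\partial J(u)$, then $u\in BV(\Omega)$, and there is $w\in BV(\Omega)$ such that $\nu=Du-w$ satisfies

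$$J(u)=|\nu|(\Omega)+\beta|Dw|(\Omega),\qquad \operatorname{supp}\nu_\pm\subset\{q'=\mp1\},\qquad \operatorname{supp}(Dw)_\pm\subset\{q=\pm\beta\}. \tag{2.1}$$

We write $\tau=1/\alpha$, $t_k=k\tau$, $r_k=u_k-g$ and $p_k=q_k''$ with $q_k\in\mathcal K$. Since $p_k\in\partial J(u_k)$ for $k\ge1$, we have
$$p_k=p_{k-1}-\tau r_k=\Pi_K(p_{k-1}+\tau g),$$
where $\Pi_K$ is the projection onto $K$. This is a proximal point method, and the next estimates are standard for such methods (cf. [Bre73, Gül91]).

**Lemma 1 (Basic estimates)** *Let $\tilde p\in\partial J(\tilde u)$ and $\tilde r=\tilde u-g$. Then $\|r_k\|$ is nonincreasing, and for $0\le m<k$*

$$\langle g,p_k-p_{k-1}\rangle\ge\tau\|r_k\|^2, \tag{2.2}$$
$$\|p_k-\tilde p\|\le\|p_{k-1}-\tilde p-\tau\tilde r\|, \tag{2.3}$$
$$\|r_k\|^2\le\|\tilde r\|^2+\frac{\|p_m-\tilde p\|^2}{(t_k-t_m)^2}. \tag{2.4}$$

*Proof* Monotonicity of $\partial J$ gives $\langle r_k,r_k-r_{k-1}\rangle\le0$ for $k\ge2$, which proves the first claim. Inequality (2.2) is a rearrangement of $\langle u_k,p_k-p_{k-1}\rangle\ge0$. Inequality (2.3) holds because $\tilde p=\Pi_K(\tilde p+\tau\tilde u)$ and $\Pi_K$ is nonexpansive.

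For $m<i\le k$, the inequality $\langle u_i,p_i-\tilde p\rangle\ge0$ yields
$$2\tau\langle g,\tilde p-p_i\rangle\le2\tau\langle r_i,p_i-\tilde p\rangle=\|p_{i-1}-\tilde p\|^2-\|p_i-\tilde p\|^2-\tau^2\|r_i\|^2 .$$
From $\langle\tilde u,\tilde p-p_k\rangle\ge0$ and (2.2) we also obtain
$$\langle g,\tilde p-p_i\rangle\ge\langle\tilde r,p_k-\tilde p\rangle+(k-i)\tau\|r_k\|^2.$$
Summing over $i$ gives, with $S=t_k-t_m$,
$$S^2\|r_k\|^2+2S\langle\tilde r,p_k-\tilde p\rangle+\|p_k-\tilde p\|^2\le\|p_m-\tilde p\|^2 .$$
The second and third terms add up to at least $-S^2\|\tilde r\|^2$. ∎

### 2.2 Piecewise Affine Signals

Let $f$ be piecewise affine with nodes $x_1<\dots<x_N$ in $\Omega$. We denote its jumps and slope changes by
$$h_j=f(x_j+)-f(x_j-),\qquad a_j=f'(x_j+)-f'(x_j-),$$
and their signs by $s_j$ and $\sigma_j$. A node is a *step* if $h_j\ne0=a_j$, a *kink* if $h_j=0\neq a_j$, and a *slanted edge* if $h_ja_j\ne0$. Throughout we assume

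$$\operatorname{dist}(x_j,\partial\Omega)>\beta\ \text{ if } a_j\ne0,\qquad |x_i-x_j|>2\beta\ \text{ if } a_ia_j<0. \tag{S}$$

For a given $f$ this holds for all small $\beta$, and it is void if all nodes are steps.

Integration by parts gives $\langle f,q''\rangle=\sum_j\big(a_jq(x_j)-h_jq'(x_j)\big)$. Hence, for any piecewise affine $f$, a function $q\in\mathcal K$ satisfies $q''\in\partial J(f)$ provided that

$$q(x_j)=\sigma_j\beta\ \text{ whenever } a_j\ne0,\qquad q'(x_j)=-s_j\ \text{ whenever } h_j\neq0. \tag{2.5}$$

At a slanted edge the two requirements are incompatible, because $q'$ vanishes at an interior extremum. Under (S) this is the only obstruction.

**Lemma 2 (Dual certificate)** *There is a Lipschitz function $\bar q$ with $|\bar q|\le\beta$ and $|\bar q'|\le1$, smooth except at the slanted edges and zero near $\partial\Omega$, such that near $x_j$*
$$\bar q'=-s_j\ \text{ (step)},\qquad \bar q=\sigma_j\beta\ \text{ (kink)},\qquad \bar q=\sigma_j(\beta-|x-x_j|)\ \text{ (slanted edge)}.$$
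*Moreover, each slanted edge has a cut-off $\chi_j\in C_0^\infty(\Omega)$, equal to one near $x_j$, with $|\bar q|<\beta$ on $\operatorname{supp}\chi_j\setminus\{x_j\}$ and $|\bar q'|<1$ on $\operatorname{supp}\chi_j'$. The supports are disjoint and contain no other node.*

*Proof* Let $v$ be the piecewise affine interpolant of the values $0$ on $\partial\Omega$ and $\sigma_j\beta$ at the nodes with $a_j\ne0$. By (S) we have $|v'|<1$.

For small $\varepsilon$, prescribe $\bar q$ as stated within distance $2\varepsilon$ of the nodes and of $\partial\Omega$. At the steps, and at the midpoint of each affine piece of $f$, assign the value $(1-3\varepsilon/\beta)v$. Interpolate affinely in between. As $\varepsilon\to0$ the slopes of the connecting segments tend to those of $v$, so they are less than one in modulus for small $\varepsilon$.

Finally, mollify the corners other than the slanted edges with an even kernel supported in $(-\varepsilon,\varepsilon)$. Choose $\chi_j$ to vary only on the two connecting segments next to $x_j$. ∎

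## 3 Signals without Slanted Edges

In this section $g=f$ has only steps and kinks, so $r_k=u_k-f$ is the error. Constants may depend on $f,\alpha,\beta$, but not on $k$. By Lemma 2 we have $p_*=\bar q''\in\partial J(f)$, and Lemma 1 gives

$$\|p_k\|\le2\|p_*\|,\qquad \|r_k\|\le\|p_*\|/t_k. \tag{3.1}$$

We monitor the Bregman distance
$$\Phi_k=\langle f,p_*-p_k\rangle=\sum_j|a_j|\big(\beta-\sigma_jq_k(x_j)\big)+\sum_j|h_j|\big(1+s_jq_k'(x_j)\big).$$
All summands are nonnegative. From $\langle u_k,p_*-p_k\rangle\le0$ and (2.2) we obtain

$$\Phi_k\le\langle r_k,p_k-p_*\rangle\to0,\qquad \tau\|r_k\|^2\le\Phi_{k-1}-\Phi_k. \tag{3.2}$$

### 3.1 Steps

The next lemma adapts the fact that one-dimensional total variation denoising only diminishes the derivative of the data (cf. [BCNO11]).

**Lemma 3 (Identification of steps)** *On each component of $\Omega\setminus\{x_j\mid h_j\ne0\}$, the function $p_k$ is Lipschitz with constant at most $Ck$. For large $k$ we have $q_k'(x_j)=-s_j$ at all steps.*

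*Proof* Let $w_k$ and $\nu_k$ be as in (2.1). By (3.1), $J(u_k)=\langle p_k,u_k\rangle$ is bounded, and hence so are $|\nu_k|(\Omega)$ and $|Dw_k|(\Omega)$. Testing $w_k=Du_k-\nu_k$ with a fixed bump function bounds a weighted mean of $w_k$. Therefore $\|w_k\|_\infty\le C$.

By (1.2) we have $p_k\in BV(\Omega)$ and
$$\nu_k+\alpha Dp_k=Df-w_k+\alpha Dp_{k-1}.$$
On $Z=\{q_k'=-1\}$ the function $q_k'$ is minimal, so $p_k(x-)\le0\le p_k(x+)$ there. Hence the jump part of $Dp_k$ is nonnegative on $Z$, and $p_k=0$ at its continuity points in $Z$. The diffuse part of the derivative of a $BV$ function vanishes on a level set (cf. [AFP00, Proposition 3.92]). Thus $Dp_k\ge0$ on $Z$, where also $\nu_k\ge0$.

Similarly, both measures are nonpositive on $\{q_k'=1\}$, and $\nu_k$ vanishes elsewhere. Consequently
$$\alpha|Dp_k|\le|Df-w_k|+\alpha|Dp_{k-1}|,$$
which proves the first claim by induction.

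It follows that $r_k=\alpha(p_{k-1}-p_k)$ is $Ck$-Lipschitz between the steps. If $\|r_k\|_\infty\ge\varepsilon$ for a fixed $\varepsilon>0$ and large $k$, then $\|r_k\|^2\ge c\varepsilon^3/k$, contradicting (3.1). So $r_k\to0$ uniformly. For large $k$, therefore, $u_k$ has a jump of sign $s_j$ at each step $x_j$, and (2.1) gives $q_k'(x_j)=-s_j$. ∎

**Theorem 1 (Finite termination)** *Let $g=f$ be the sum of an affine function and a step function with finitely many jumps. Then for all $\alpha,\beta>0$ we have $u_k=f$ for all sufficiently large $k$.*

*Proof* By Lemma 3 and (2.5) we have $p_k\in\partial J(f)$ for some $k$. Then (2.3) with $\tilde p=p_k$ and $\tilde u=f$ gives $p_{k+1}=p_k$, i.e. $u_{k+1}=f$. The argument repeats. ∎

### 3.2 Kinks

The kinks of $u_k$ need not lie at those of $f$, and several of them may approach the same kink. We control them by a Łojasiewicz-type inequality, which is used as in [AB09].

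**Theorem 2 (Geometric convergence)** *Let $g=f$ satisfy (S) and have no slanted edge. For each $\alpha>0$ there are $C>0$ and $\theta<1$ such that $\|u_k-f\|\le C\theta^k$.*

*Proof* By (3.2) it suffices to show $\Phi_k\le C\|r_k\|^2$ for large $k$. By Lemma 3 only the kinks contribute to $\Phi_k$. Fix one of them. After a translation and a change of sign, it lies at $0$ and has slope change $a>0$. Put $Q_k=\beta-q_k\ge0$ and $P_k=Q_k''=-p_k$. We have to estimate $Q_k(0)$.

*Step 1: Localization.* We know that $Q_k(0)\to0$, and by (3.1) the $Q_k'$ are uniformly Hölder continuous. Since $Q_k\ge0$, it follows that $Q_k'(0)\to0$. Hence there is an interval $I=(-\vartheta,\vartheta)$ such that the closure of $2I$ lies in $\Omega$ and contains no other node, and such that $|q_k'|<1$ and $q_k>-\beta$ on $2I$ for $k\ge k_0$. By (2.1),
$$r_k''=\mu_k-a\delta_0\ \text{ on } 2I,\qquad \mu_k=u_k''\ge0,\qquad\operatorname{supp}\mu_k\subset\{Q_k=0\}.$$

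*Step 2: An alternative.* We claim that, after decreasing $\vartheta$, one of the following holds for all large $k$:

(A) $P_k$ is bounded and Lipschitz on $I$, uniformly in $k$;

(B) $Q_k$ is strictly convex on $I$.

On each side of $0$, the function $P_k-P_{k_0}=\tau\sum_{k_0<i\le k}r_i$ is convex with second derivative $M_k=\tau\sum_{k_0<i\le k}\mu_i$. These functions are bounded in $L^2$, so they and their derivatives are uniformly bounded near $\pm\vartheta$. By Lemma 3, $P_k$ is continuous at $0$ and $P_{k_0}$ is Lipschitz on $2I$. Thus, almost everywhere and uniformly in $k$,
$$P_k'(x)=O(1)-M_k((x,\vartheta))\ \text{ for } x>0,\qquad P_k'(x)=O(1)+M_k((-\vartheta,x))\ \text{ for } x<0.$$
The measures $M_k$ increase with $k$. If $M_k(I\setminus\{0\})$ stays bounded, we obtain (A).

Otherwise assume, by symmetry, that $M_k((0,\vartheta))\to\infty$. Then there is $b\in(0,\vartheta)$ such that $P_k'\le-1$ on $(0,b)$ for all large $k$. For $0<c<b$, Taylor's formula and (3.1) give
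$$0\le Q_k(b)=o(1)+\int_0^b(b-x)P_k\,dx\le o(1)+Cb\sqrt c+\tfrac12P_k(c)(b-c)^2-\tfrac16(b-c)^3.$$
For a small fixed $c$ and large $k$ this yields $P_k(c)\ge b/4$, and hence $P_k\ge b/4$ on $[0,c]$. To the left of $0$, either the same argument applies, or $P_k$ is uniformly Lipschitz. In both cases $P_k>0$ on a fixed neighbourhood of $0$, which is (B).

*Step 3: The nearest contact point.* Since $r_k\to0$, the function $u_k$ is not affine on $(-\vartheta/4,\vartheta/4)$ for large $k$, so $Q_k$ has a zero there. We may assume $Q_k(0)>0$. Let $y$ be a zero closest to $0$, say $y>0$. Let $-l$ be the largest zero in $(-\vartheta,0)$, with $l=\vartheta$ if there is none. Put $\Lambda=y+l\ge2y$.

Fix $\Theta\in C_0^\infty(-1,\frac12)$ with $\Theta(\xi)=-\xi$ on $[-\frac12,0]$ and $\Theta\le0$ on $[0,\frac12)$. The function $\varphi(x)=\Lambda\Theta((x-y)/\Lambda)$ is supported in $I$, is nonpositive on $\operatorname{supp}\mu_k$, and satisfies $\varphi(0)=y$ and $\|\varphi''\|=C\Lambda^{-1/2}$. Hence $\langle r_k,\varphi''\rangle\le-ay$. Together with $Q_k(y)=Q_k'(y)=0$ this gives

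$$y^2\Lambda\le C\|r_k\|^2,\qquad Q_k(0)=\int_0^yxP_k(x)\,dx. \tag{3.3}$$

In case (A) we have $|P_k|\le C\Lambda$ on $(0,y)$. This is clear if $l=\vartheta$. Otherwise $Q_k'$ vanishes at $-l$ and at $y$, so $P_k$ has a zero in between. Thus (3.3) yields $Q_k(0)\le C\|r_k\|^2$.

In case (B) we have $l=\vartheta$. So $y\le C\|r_k\|$, and the Cauchy-Schwarz inequality gives $Q_k(0)\le C\|r_k\|^{3/2}$.

*Step 4: Improvement of the exponent.* Summing over the kinks, we find $\Phi_k\le C\|r_k\|^{3/2}$ and hence $\Phi_{k-1}-\Phi_k\ge c\,\Phi_k^{4/3}$. As long as $\Phi_k>0$, the increments of $\Phi_k^{-1/3}$ are then bounded below by a positive constant, as one sees by distinguishing the cases $\Phi_{k-1}\le2\Phi_k$ and $\Phi_{k-1}>2\Phi_k$. Thus $\Phi_k=O(k^{-3})$, and (3.2) gives $\sum_k\|r_k\|<\infty$.

In case (B), $r_k$ is continuous on $I$ and affine except at no more than two points, which lie in $(-\vartheta/4,\vartheta/4)$. Therefore $\|r_k\|_{L^\infty(I)}\le C\|r_k\|$. Since $P_k-P_{k-1}=\tau r_k$, the $P_k$ are uniformly bounded on $I$. Now (3.3) gives $Q_k(0)\le Cy^2\le C\|r_k\|^2$ in this case as well. ∎

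### 3.3 The Shifted Hat

Theorem 2 cannot be improved to finite termination. Let $\Omega=(-L,L)$ and $f_z(x)=(x-z)_+$. Up to a factor and an affine function, $f_0$ is the eigenfunction $u_{\mathrm{hat}}$ of [BBBM13].

**Proposition 1** *Let $\beta<2L/3$ and $\alpha>0$. The iteration with $g=f_0$ terminates. There is $z_0>0$ such that for $g=f_z$ with $0<|z|<z_0$ we have $u_k\ne f_z$ for all $k$.*

*Proof* Equip $H_0^2(\Omega)$ with the norm $\|q''\|$. Its reproducing kernel $G_y=G(\cdot,y)$ satisfies $G_y''''=\delta_y$ and $G(y,y)=(L^2-y^2)^3/(24L^3)$. Since $\langle f_z,q''\rangle=q(z)$, the function $q_k$ is the projection of $q_{k-1}+\tau G_z$ onto $\mathcal K$.

*Step 1: Reduction to one constraint.* Let $q_k^+$ be defined in the same way with $\mathcal K^+=\{q\le\beta\}$ in place of $\mathcal K$. The piecewise cubic $q^z\in H_0^2(\Omega)$ with value $\beta$ and slope $0$ at its only knot $z$ is a fixed point of this iteration, and it depends continuously on $z$.

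For $z=0$ we have $q^0=\beta G_0/G(0,0)$ and $q_k^+=\min\{t_kG(0,0)/\beta,1\}\,q^0$. These iterates reach $q^0$ at some index $k_1$. They satisfy the omitted constraints strictly, since $q^0\ge0$ and $|(q^0)'|\le3\beta/(2L)<1$. This proves the first claim.

For $k\le k_1$, the iterates $q_k^+$ depend continuously on $z$. For $k\ge k_1$, their distance from $q^z$ does not increase. Hence for small $|z|$ all $q_k^+$ lie in $\mathcal K$, so $q_k=q_k^+$. By symmetry we may assume $z>0$.

*Step 2: A shape property.* Let $q\in H_0^2(\Omega)$ be such that $q''$ is continuous, concave on $[-L,z]$ and affine on $[z,L]$. Suppose that $q(y)>0$ and $q'(y)=0$ for some $y<z$. We claim that $q\le q(y)$, that $q'\le0$ on $[y,L]$, and that $q(z)<q(y)$.

The function $q''$ cannot take the signs $+,-,+,-$ at increasing points. Further, $q'$ vanishes at $-L,y,L$, is positive somewhere in $(-L,y)$, and is negative somewhere in $(y,L)$. By the mean value theorem, $q'$ therefore cannot be positive in $(y,L)$, and it cannot pass from positive to negative in $(-L,y)$. This gives the first two assertions. If $q(z)=q(y)$, then $q''=0$ on $[y,z]$. Concavity forces $q''\le0$ on $[-L,z]$, contradicting $q(y)>0$.

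In particular, since $G_z(z)>0$ and $G_z'(z)=\frac12\frac{d}{dz}G(z,z)<0$, the function $G_z$ has a positive local maximum in $(-L,z)$. So it is nonincreasing on $[z,L]$.

*Step 3: Induction.* We show that $q_k''''=t_k\delta_z-M_k$, where $M_k$ is a nonnegative combination of Dirac masses in $(-L,z)$, that $q_k$ is nonincreasing on $[z,L]$, and that $q_k(z)<\beta$. This holds for $k=0$.

Let $v=q_{k-1}+\tau G_z$. If $v\le\beta$, then $q_k=v$, and the assertions follow since $v'(z)<0$. Otherwise, let $y$ maximize
$$\psi(y)=\frac{v(y)-\beta}{\sqrt{G(y,y)}}=-\frac{\beta-q_{k-1}(y)}{\sqrt{G(y,y)}}+\tau\frac{G(y,z)}{\sqrt{G(y,y)}}.$$
The second term is maximal at $z$ by the Cauchy-Schwarz inequality. The first decreases on $[z,L)$ and has a negative derivative at $z$. Hence $y<z$.

The projection of $v$ onto the half-space $\{q(y)\le\beta\}$ is $q=v-cG_y$ with $c=(v(y)-\beta)/G(y,y)>0$. It satisfies $q(y)=\beta$, and $\psi'(y)=0$ means $q'(y)=0$. By Step 2 we have $q\in\mathcal K^+$, so $q=q_k$, and the induction is complete.

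Finally, $u_k=f_z$ would imply $p_k\in\partial J(f_z)$, i.e. $q_k(z)=\beta$, which we have excluded. ∎

## 4 Slanted Edges

We now assume that $f$ has at least one slanted edge, and we allow noisy data with $\|g-f\|\le\delta$. Sums over $j$ run over the slanted edges. Constants depend only on $f$, $\Omega$ and $\beta$.

### 4.1 A Self-Similar Solution

Let $\rho\approx0.1003$ be the solution in $(0,1)$ of

$$\ln(1/\rho)+2\rho=\tfrac52. \tag{4.1}$$

It is unique, since the left-hand side decreases on $(0,\frac12)$ and is at most $2$ on $[\frac12,1]$. Define
$$\kappa=\frac1{\rho^2(\frac32-\rho)}\approx70.98,\qquad E(\xi)=\Big((\rho-\xi)_+-\frac{\rho^2}2\Big)\mathbf 1_{(0,1)}(\xi).$$
Let $\xi_j=-\sigma_js_j(x-x_j)$. This coordinate is positive on the side of $x_j$ where the two adjacent affine pieces of $f$ would meet if they were extended. The error profile is

$$e(t)=\sum_ja_j\lambda_j\,E\Big(\frac{\xi_j}{\lambda_j}\Big),\qquad \lambda_j=\lambda_j(t)=\sqrt{\frac{\kappa}{|a_j|\,t}}. \tag{4.2}$$

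For large $t$ the summands have disjoint supports. Since $\int E^2=\rho^3/3-\rho^4/4$, we obtain

$$\|e(t)\|=\gamma\,t^{-3/4},\qquad\gamma^2=c_*^2\sum_j|a_j|^{1/2},\qquad c_*^2=\frac{\frac13-\frac\rho4}{(\frac32-\rho)^{3/2}}. \tag{4.3}$$

The next lemma shows that $f+e(t)$ solves the inverse scale space equation $\partial_tp=f-u$, $p\in\partial J(u)$, up to a residual that is integrable in time.

**Lemma 4 (Approximate solution)** *There are $T\ge1$, $\zeta\in L^2(\Omega)$ and subgradients $\tilde p(t)\in\partial J(f+e(t))$ for $t\ge T$ such that $\|\tilde p(t)\|\le Ct^{1/4}$ and*

$$\tilde p(t)-\tilde p(s)=\int_t^se(t')\,dt'+(t^{-1/2}-s^{-1/2})\,\zeta\qquad(s,t\ge T), \tag{4.4}$$
$$\|e(s)-e(t)\|\le Ct^{-3/4}\big(|s-t|/t\big)^{1/2}\qquad(T\le t\le s\le2t). \tag{4.5}$$

*Proof* Define $V=0$ outside $(0,1)$ and
$$V(\xi)=\kappa(2\rho-\rho^2-\xi)\ \text{ on }(0,\rho],\qquad V(\xi)=\kappa\rho^2\Big(\frac1\xi-1\Big)\ \text{ on }[\rho,1).$$
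Then $V$ is nonnegative, Lipschitz on $(0,\infty)$, and satisfies $(\xi V)'=2\kappa E$. By the choice of $\kappa$ and by (4.1),
$$\int_0^\rho V=\kappa\rho^2\big(\tfrac32-\rho\big)=1,\qquad\int_\rho^1V=\kappa\rho^2\big(\ln\tfrac1\rho-1+\rho\big)=1 .$$
Let $H''=V$ with $H(\rho)=H'(\rho)=0$. Then $H\ge0$ is convex, with $H'=-1$ on $(-\infty,0]$ and $H'=1$ on $[1,\infty)$. So $R(\xi)=H(\xi)-|\xi|$ is constant on each of these half-lines. With the notation of Lemma 2, set

$$\tilde q(t)=\bar q-\sum_j\sigma_j\chi_j\lambda_jR(\xi_j/\lambda_j),\qquad\tilde p(t)=\tilde q(t)''. \tag{4.6}$$

On a fixed neighbourhood of $x_j$ we have $\sigma_j\tilde q=\beta-\lambda_jH(\xi_j/\lambda_j)$. For large $t$ this is an $H^2$ function that satisfies both constraints. On the rest of $\operatorname{supp}\chi_j$, the correction and its derivative are $O(t^{-1/2})$, and the derivative vanishes outside $\operatorname{supp}\chi_j'$. By the strict inequalities in Lemma 2, $\tilde q(t)\in\mathcal K$ for large $t$.

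We check (2.5) for $f+e(t)$. Nothing has changed near the steps and kinks of $f$. Near a slanted edge there are three nodes:

- At $\xi_j=0$ the slope change cancels. The jump keeps its sign $s_j$ for large $t$, and $\tilde q'=-s_j$.
- At $\xi_j=\rho\lambda_j$ there is a kink with slope change $a_j$, and $\tilde q=\sigma_j\beta$.
- At $\xi_j=\lambda_j$ there is a step of height $-s_j|a_j|\lambda_j\rho^2/2$, and $\tilde q'=s_j$.

Hence $\tilde p(t)\in\partial J(f+e(t))$.

Almost everywhere we have
$$\tilde p(t)=\bar q''-\sum_j\sigma_j\lambda_j^{-1}V(\xi_j/\lambda_j)+t^{-1/2}\zeta,$$
where $\bar q''$ is the pointwise derivative and $\zeta$ is a fixed function supported where some $\chi_j'\ne0$. This gives the bound on $\|\tilde p(t)\|$. It also gives (4.4), because
$$\partial_t\big[\lambda_j^{-1}V(\xi_j/\lambda_j)\big]=\frac{(\xi V)'(\xi_j/\lambda_j)}{2t\lambda_j}=|a_j|\lambda_jE(\xi_j/\lambda_j).$$

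Finally, put $\Delta=\lambda_j(t)-\lambda_j(s)\le C\lambda_j(t)(s-t)/t$. Near $x_j$, the difference $e(s)-e(t)$ is $O(\Delta)$ on a set of length $\lambda_j(s)$, is $O(\lambda_j(t))$ on a set of length $\Delta$, and vanishes elsewhere. This proves (4.5). ∎

### 4.2 Asymptotics of the Iterates

**Theorem 3 (Error profile)** *Let $f$ satisfy (S) and have at least one slanted edge. There are $C,\eta_0>0$, depending only on $f,\Omega,\beta$, with the following property. If $\|g-f\|\le\delta$, $\alpha>0$, $t=k/\alpha$ and*
$$\eta:=t^{-1/4}+k^{-1/4}+\delta\,t^{3/4}\le\eta_0,$$
*then*
$$\|u_k-f-e(t)\|\le C\eta^{1/3}\,t^{-3/4}.$$
*In particular, for exact data and fixed $\alpha$,*
$$\|u_k-f\|=c_*\Big(\sum_j|a_j|^{1/2}\Big)^{1/2}\Big(\frac\alpha k\Big)^{3/4}+O(k^{-5/6}).$$

*Proof* We first compare the subgradients and then pass to the iterates. Put $\tilde r(s)=f+e(s)-g$. For small $\eta_0$ we have $t\ge2T$ and $\delta\le1$.

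*Step 1: Subgradients.* Let $i_0$ be the first index with $t_{i_0}\ge T$, and let $d_i=\|p_i-\tilde p(t_i)\|$ for $i\ge i_0$. Since $0\in K$, we have $\|p_{i_0-1}\|\le T\|g\|$. Moreover $\tau\le t_{i_0}\le T+\tau$. Hence (2.3) gives
$$d_{i_0}\le\|p_{i_0-1}\|+\|\tilde p(t_{i_0})\|+\tau\|\tilde r(t_{i_0})\|\le C(1+\tau^{1/4})+\tau\delta.$$
For $i>i_0$, the estimates (2.3), (4.4) and (4.5) yield
$$\begin{aligned}d_i-d_{i-1}&\le\|\tilde p(t_{i-1})-\tilde p(t_i)-\tau e(t_i)\|+\tau\delta\\&\le C\tau^{1/4}i^{-5/4}+\|\zeta\|\,(t_{i-1}^{-1/2}-t_i^{-1/2})+\tau\delta.\end{aligned}$$
By summation,

$$d_i\le C(1+\tau^{1/4})+t\delta\le C\eta\,t^{1/4}\qquad(i_0\le i\le k). \tag{4.7}$$

*Step 2: The norm of the residual.* Since $1/k\le\eta^4$, we can choose $m$ such that $t_m=(1-\varepsilon)t$ with $\eta^{2/3}\le\varepsilon\le2\eta^{2/3}\le\frac12$. Let $s=(1+\varepsilon)t$. By (4.3) and $\delta\le\eta t^{-3/4}$, both $\|\tilde r(t_m)\|^2$ and $\|\tilde r(s)\|^2$ equal $(\gamma^2+O(\varepsilon))t^{-3/2}$. We apply (2.4) with $\tilde p=\tilde p(t_m)$, and use (4.7) and $\eta^2/\varepsilon^2\le\varepsilon$. This gives

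$$\|r_k\|^2\le\|\tilde r(s)\|^2+C\varepsilon\,t^{-3/2}. \tag{4.8}$$

*Step 3: Its direction.* Let $z=(p_k-\tilde p(s))/(\varepsilon t)$. By (4.4), (4.5) and (4.7),
$$\|z-\tilde r(s)\|\le C\big(\eta/\varepsilon+\varepsilon^{1/2}+t^{-3/4}+\eta\big)t^{-3/4}\le C\varepsilon^{1/2}t^{-3/4}.$$
Monotonicity of $\partial J$ gives $\langle r_k-\tilde r(s),z\rangle\ge0$. Together with (4.8) this implies
$$\|r_k-z\|^2\le\|r_k\|^2-\|\tilde r(s)\|^2+\|\tilde r(s)-z\|^2\le C\varepsilon\,t^{-3/2}.$$
Hence $u_k-f-e(s)=r_k-\tilde r(s)$ has norm at most $C\varepsilon^{1/2}t^{-3/4}$. By (4.5) we may replace $e(s)$ by $e(t)$, which proves the estimate. The last assertion follows from (4.3). ∎

As an example, take the signal from [BBBM13, Section 3.3] that equals $-7x/4$ on $[-L/2,L/2]$ and $x/4$ elsewhere on $(-L,L)$. It has two slanted edges with $|a_j|=2$. For every $\beta<L/2$, which includes the value used there, we obtain $\|u_k-f\|\sim2^{3/4}c_*\,(\alpha/k)^{3/4}\approx0.726\,(\alpha/k)^{3/4}$.

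### 4.3 The Halo

The profile (4.2) has two parts. On roughly the first tenth of its support it reduces the contrast of the edge. On the remainder it has the opposite sign, and it ends in a step whose sign is opposite to that of the true edge. We call this second part the halo. The following comparison shows that it is caused by the iteration.

**Proposition 2 (Variational profile)** *Let $f$ be as in Theorem 3, and let $u^\alpha$ minimize $\frac12\|u-f\|^2+\alpha J(u)$. Put $\ell_j=(2\alpha/|a_j|)^{1/2}$ and*
$$e^\alpha=\sum_ja_j(\ell_j-\xi_j)_+\mathbf 1_{\{\xi_j>0\}}.$$
*Then $\|u^\alpha-f-e^\alpha\|\le C\alpha$ for small $\alpha$.*

*Proof* In the construction of Lemma 2, prescribe $\bar q=\sigma_j(\beta-(-\xi_j)_+)$ near the slanted edges. The strict inequalities are retained on the side $\xi_j<0$. Define $\tilde q$ by (4.6), with $\ell_j$ in place of $\lambda_j$ and with $R(\xi)=\frac13(1-\xi_+)_+^3$. The correction now vanishes for $\xi_j\ge\ell_j$, so $\tilde q\in\mathcal K$ for small $\alpha$ as before.

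We have $\tilde q'(x_j)=-s_j$, and $\tilde q=\sigma_j\beta$ at $\xi_j=\ell_j$. So (2.5) gives $\tilde p=\tilde q''\in\partial J(f+e^\alpha)$. On $\{0<\xi_j<\ell_j\}$ we have $\tilde p=-e^\alpha/\alpha$, and elsewhere $\tilde p$ is uniformly bounded. Thus $\|\tilde p+e^\alpha/\alpha\|\le C$. Now (2.3) with $k=1$ gives $\|p_1-\tilde p\|\le C$, and the claim follows from $u^\alpha-f=-\alpha p_1$. ∎

The leading variational error has a single sign at each edge, and $\|e^\alpha\|^2=\frac{2^{3/2}}3\alpha^{3/2}\sum_j|a_j|^{1/2}$. For exact data and fixed $\alpha$ we conclude that
$$\lim_{k\to\infty}\frac{\|u_k-f\|}{\|u^{\alpha/k}-f\|}=c_*\,\frac{\sqrt3}{2^{3/4}}\approx0.444,$$
independently of $f$ and $\beta$. In exchange, the error profile is $\sqrt{\kappa/2}\approx5.96$ times as wide.

For instance, let $f=(1-x)\mathbf 1_{\{x<0\}}$ on $(-L,L)$ with $\beta<L$, and let $\lambda=(\kappa\alpha/k)^{1/2}$. This signal is nonnegative and nonincreasing. By Theorem 3, the mean of $u_k$ is $-(\rho^2/2+o(1))\lambda$ over $(\lambda/2,\lambda)$ and $o(\lambda)$ over $(\lambda,2\lambda)$. So for large $k$ the iterates take negative values and are not monotone. For $u^{\alpha/k}$ both means are $o(\lambda)$.

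### 4.4 Flows and Images

The constants in Theorem 3 do not depend on $\alpha$. As $\alpha\to\infty$ with $t_k\to t$, the $p_k$ converge to the dual variable $p(t)$ of the inverse scale space flow, by the exponential formula (cf. [Bre73]). Difference quotients of $p$ are therefore limits of averages of $g-u_k$. Hence the estimate of Theorem 3 holds for the flow $u(t)=g-\partial_tp(t)$ for almost every $t$ with $\eta<\eta_0$, where the term $k^{-1/4}$ is dropped from $\eta$.

The results also apply to images $g_1(x)+g_2(y)$ on a rectangle $\Omega_1\times\Omega_2$, with the anisotropic GTV or ICTV of [BBBM13]. Indeed, let $(q^i)''\in\partial J(u^i)$ on $\Omega_i$ for $i=1,2$. The fields $\operatorname{diag}(q^1(x)\chi(y),q^2(y)\chi(x))$, with cut-offs $\chi\uparrow1$, show that $(q^1)''(x)+(q^2)''(y)$ lies in the closed dual ball of either functional. Conversely, for any admissible tensor field $q$, the $y$-average of $q_{11}$ and the $x$-average of $q_{22}$ are admissible in (1.1). Either functional is therefore at most $|\Omega_2|J(u^1)+|\Omega_1|J(u^2)$ at $u^1(x)+u^2(y)$, and the above element attains this value. So it is a subgradient, and the two-dimensional iterates are the sums of the one-dimensional ones.

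## 5 Conclusion and future directions

For piecewise affine signals on an interval that satisfy (S), we have determined how Bregman-GTV behaves on exact data. Signals with steps alone are recovered in finitely many iterations. With kinks the convergence is geometric and need not be finite. A single slanted edge slows it to the exact order $k^{-3/4}$ and creates a halo whose shape is fixed by equation (4.1).

We have not treated weights $\beta$ that violate (S), curved edges in two dimensions, or noise of order $t^{-3/4}$ and larger. It would also be interesting to find a modification of the update in (1.2) that keeps the exact recovery of steps and avoids the halo.
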